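\documentclass[a4paper,11pt]{article}

\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
\Large\textbf{Non-Common Change Points in Panel Data with Fixed Panel Size:\\ Identification and Estimation under Unknown Stationary Errors}
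\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} We consider $N$ independent panels of a fixed length $T$ whose means jump at panel-specific times by panel-specific amounts. The errors share one unknown law, do not depend on the jumps, and have strictly stationary increments. Nothing else is assumed about them. The distribution of the jumps is assumed to have an exponential moment. With at most one change per panel and $T\geq5$, the joint distribution of change times and amounts is identified for all such errors if and only if it is not uniform in time. This equivalence fails for $T=4$. With at most $k$ changes per panel, the joint distribution of the jumps within any $T-1$ consecutive observations is identified on an open dense set of jump distributions if $k\leq T-3$, and on no open set otherwise. For bounded jumps, a convex criterion gives a confidence set and a test of the common change point hypothesis, both valid for every $N$. Near the identified distributions above, it estimates the jump distribution at the Wasserstein rate $\log\log N/\log N$, which is optimal even for known Gaussian errors, and its moments at the rate $N^{-1/2+o(1)}$.
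\end{quote}

\section{Introduction}\label{sec:intro}
\citet{PP2016} study many panels, each observed at a small fixed number $T$ of times, with errors that share an unknown stationary dependence structure. They test for a change in means by a ratio from which the error variance cancels. What compensates for the shortness of the panels is the assumption that all of them change at the same time.

The same assumption underlies the fixed-$T$ results of \citet{Bai2010}, \citet{PP2015}, \citet{MPP2020} and \citet{PPM2020}. Tests of this assumption \citep{OP2018,JK2023} and models with group-specific breaks \citep{OW2021} let $T$ grow. For fixed $T$, panel-specific change times appear in the multi-path model of \citet{JW1993}, which is fitted by maximum likelihood with observations independent given the change time.

This leaves the question of what short panels reveal when the changes are not common and the errors are dependent with an unknown law. A single panel cannot then distinguish a jump from an error. We show that a population of panels can. The tool is again a ratio, but now the \emph{whole error distribution} cancels from it. For identically distributed errors with strictly stationary increments, and jumps with an exponential moment, we obtain the following.
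\begin{itemize}
\item With at most one change per panel, five observations identify the joint law of change time and amount, unless that law is uniform in time (Theorem~\ref{thm:one}).
\item A panel may change at as many as $T-3$ of the $T-1$ possible times. The joint law of the jumps within any $T-1$ consecutive observations is then still generically identified, and the bound $T-3$ is sharp (Theorem~\ref{thm:many}).
\item For bounded jumps, the common change point assumption can be tested at fixed $T$. Near the identified laws above, the jump distribution can be estimated at the minimax Wasserstein rate of the problem with known Gaussian errors (Theorems~\ref{thm:valid}--\ref{thm:lower}).
\end{itemize}

These are results on deconvolution with an unknown noise. The closest earlier theorems of this kind use independence between components of the noise \citep{Kotlarski1967,GLL2022}, or a moving average structure with independent innovations and observed regressors \citep{AB2012}. In particular, \citet{GLL2022} cover serially independent errors, under their tail and dependence conditions on the signal. They do not cover arbitrary serial dependence. Stationarity is a classical source of identification in short panels with observed regressors \citep{Manski1987,CFHN2013,KT2026}, whereas the change times here are unobserved. We are not aware of an earlier result that recovers their distribution from stationarity alone.

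Several tools are borrowed. Equation~\eqref{cross} below is the analogue of the cross relation used in blind channel identification \citep{XLTK1995}. Lemma~\ref{lem:generic} combines the maximal rank argument of \citet{Flanders1962} with the splitting of a function space by its multipliers, as in \citet{MZ2015}. The extrapolation of Fourier transforms follows \citet{Meister2007} and \citet{GLL2022}. The lower bound is a standard moment matching argument, cf.\ \citet{WY2020}.

\section{Panel Change Point Model}\label{sec:model}
Fix $T\geq3$ and write $n=T-1$, $m=T-2$. The observations are
\begin{equation}\label{model}
Y_{i,t}=\mu_i+\sum_{s=1}^{t-1}\delta_{i,s}+\eps_{i,t},\qquad 1\leq i\leq N,\ 1\leq t\leq T.
\end{equation}
The levels $\mu_i$ and the \emph{jump vectors} $\delta_i=(\delta_{i,1},\ldots,\delta_{i,n})$ are unknown and non-random. Random jumps that are independent of the errors are covered by conditioning. Panel $i$ has a change point at $s$ if $\delta_{i,s}\neq0$. The mean structure of \citet{PP2016} is the \emph{common change point hypothesis}
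\[
H_0:\ \text{there is }\tau\text{ such that }\delta_{i,s}=0\text{ for all }i\text{ and all }s\neq\tau .
\]
Differencing removes the levels. With $D_{i,t}=Y_{i,t+1}-Y_{i,t}$ and $\eta_{i,t}=\eps_{i,t+1}-\eps_{i,t}$, we have $D_i=\delta_i+\eta_i$ in $\R^n$.

\begin{assump}\label{ass:errors}
The vectors $\eta_1,\ldots,\eta_N$ are iid with law $P$, and $(\eta_{i,1},\ldots,\eta_{i,m})$ has the same distribution as $(\eta_{i,2},\ldots,\eta_{i,n})$. The set of all such laws $P$ is denoted by $\cP$.
\end{assump}

This holds when the error sequences are independent copies of any strictly stationary process, or of any process with strictly stationary increments. No moments, densities or mixing conditions are needed, and the characteristic function of $P$ may have zeros. In comparison with \citet{PP2016}, the moment conditions are dropped, while stationarity is required in distribution.

Our target is the empirical law $\nu_N$ of $\delta_1,\ldots,\delta_N$. It records how many panels change, when, and by how much. The average of the laws of $D_1,\ldots,D_N$ is the convolution $\nu_N*P$.

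Let $\cL_k$ be the set of probability laws $\nu$ on $\R^n$ that are concentrated on vectors with at most $k$ non-zero entries and satisfy $\int e^{c|x|}\ud\nu(x)<\infty$ for some $c>0$. Their characteristic functions are real analytic. For $M>0$, let $\cL_k(M)$ consist of those concentrated on $[-M,M]^n$. Both sets carry the weak topology. We write $\nu^L$ and $\nu^R$ for the laws of the first $m$ and the last $m$ coordinates under $\nu$.

\begin{definition}\label{def:id}
A law $\nu\in\cL_k$ is \emph{identified} in $\cL_k$ if the equality $\nu*P=\nu'*P'$, with $\nu'\in\cL_k$ and $P,P'\in\cP$, implies $\nu'^L=\nu^L$ and $\nu'^R=\nu^R$.
\end{definition}

For $k=1$ the conclusion is simply $\nu'=\nu$. For $k\geq2$ it determines the joint law of every set of jumps that does not contain both the first and the last one. Proposition~\ref{prop:cross} shows that no more can be expected. Dividing characteristic functions shows that identification of $\nu$ also determines $P^L$, and all of $P$ when $k=1$.

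\section{Ratio Identity and Identification Results}\label{sec:results}
For a function $f$ on $\R^n$ and $u\in\R^m$, put $f_L(u)=f(u,0)$ and $f_R(u)=f(0,u)$. Throughout, $f$, $g$ and $\varphi$ are the characteristic functions of $\nu$, $\nu'$ and $P$, and $\psi=f\varphi$ is that of the differenced data. Assumption~\ref{ass:errors} says that $\varphi_L=\varphi_R$. Hence, near the origin,
\[
\frac{\psi_L}{\psi_R}=\frac{f_L}{f_R}.
\]
This ratio is free of the errors, and it carries all the information that survives every error law.

\begin{proposition}[Cross Relation]\label{prop:cross}
Let $\nu,\nu'\in\cL_k$. There exist $P,P'\in\cP$ with $\nu*P=\nu'*P'$ if and only if
\begin{equation}\label{cross}
f_L\,g_R=f_R\,g_L\quad\text{on }\R^m .
\end{equation}
\end{proposition}

The problem is therefore to recover a numerator and a denominator from their ratio. For estimation we need a quantitative form of this.

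\begin{definition}\label{def:stable}
A law $\nu_0\in\cL_k$ is \emph{$k$-stable} if for every $r>0$ there are a constant $C$, a non-degenerate compact cube $I\subset\R^m$ and a neighborhood $\cN$ of $\nu_0$ in $\cL_k$ such that
\begin{equation}\label{stable}
\sup_{I}\big(|g_L-f_L|+|g_R-f_R|\big)\leq C\sup_{[-r,r]^m}|f_Lg_R-f_Rg_L|
\end{equation}
for all $\nu\in\cN$ and all $\nu'\in\cL_k$.
\end{definition}

By Proposition~\ref{prop:cross} and analyticity, a $k$-stable law is identified in $\cL_k$.

We start with one change per panel. Call $\nu\in\cL_1$ \emph{uniform in time} if its $n$ one-dimensional marginals coincide. Either nothing changes, or the time of a change is uniformly distributed and independent of its amount. Such a law itself belongs to $\cP$, so it can be mistaken for an error. This is the only obstruction.

\begin{theorem}[At Most One Change]\label{thm:one}
Let $T\geq5$ and $\nu\in\cL_1$. The following are equivalent:
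\begin{enumerate}[(i)]
\item $\nu$ is not uniform in time;
\item $\nu$ is $1$-stable;
\item $\nu$ is identified in $\cL_1$.
\end{enumerate}
For $T=4$, statement (i) does not imply (iii), but $\nu$ is $1$-stable whenever its first and third marginals differ.
\end{theorem}

For example, a common change accompanied by a uniform background of changes in other panels can be told apart from every purely common change. The solution is even explicit. Let $e_t$ be the unit vectors, fix a scalar $v$, and put $\psi_t=\psi(ve_t)$ and $\psi_{s,t}=\psi(ve_s+ve_t)$. For $s<t\leq m$,
\begin{equation}\label{explicit}
\varphi(ve_1)=\frac{\psi_{s,t}\,(\psi_{s+1}+\psi_{t+1})-\psi_{s+1,t+1}\,(\psi_s+\psi_t)}{\psi_{s,t}-\psi_{s+1,t+1}}
\end{equation}
whenever the denominator is non-zero.

Next, we allow several changes. Put $q=2m$ and $\Omega=\{0,1,\ldots,q\}^m$. Let $V$ be the span of the complex functions on $\Omega$ that depend on at most $k$ coordinates, and let $d=\dim V$. For functions $F,G$ on $\Omega$, define the linear map
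\[
\cT_{F,G}:V^2\to\C^\Omega,\qquad \cT_{F,G}(F',G')=FG'-GF'.
\]
A \emph{grid} is a map $w:\Omega\to\R^m$ of the form $w(x)=(w_{1,x_1},\ldots,w_{m,x_m})$ with $w_{t,0}=0$. If $\nu\in\cL_k$, then $f_L\circ w$ and $f_R\circ w$ belong to $V$, since they are mixtures of functions of at most $k$ coordinates.

\begin{assump}\label{ass:rank}
For some grid $w$, the map $\cT_{f_L\circ w,\,f_R\circ w}$ has rank $2d-1$.
\end{assump}

This is the largest possible rank, because $(F,G)$ lies in the kernel of $\cT_{F,G}$ when $F,G\in V$. The condition can be read off the distribution of the data. Indeed, by analyticity the grid may be taken near the origin, where replacing $f$ by $\psi$ only rescales the rows of the matrix.

\begin{theorem}[Several Changes]\label{thm:many}
Let $k\geq1$ and $M>0$.
\begin{enumerate}[(a)]
\item Suppose $k\leq T-3$. Every $\nu\in\cL_k$ satisfying Assumption~\ref{ass:rank} is $k$-stable, and hence identified in $\cL_k$. These laws form an open dense subset of $\cL_k$ and of $\cL_k(M)$. Moreover, there is $\nu_*\in\cL_k(M)$ such that, for every $\nu\in\cL_k$, the mixture $(1-\theta)\nu+\theta\nu_*$ satisfies Assumption~\ref{ass:rank} for all but finitely many $\theta\in[0,1]$.
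\item Suppose $k\geq T-2$. The laws that are not identified in $\cL_k$ are dense in $\cL_k$ and in $\cL_k(M)$. On a dense set, not even the one-dimensional marginals are identified.
\end{enumerate}
\end{theorem}

When $k=T-3$, all that is known about the mean of a panel is that it stays constant over two of its $T-1$ steps. These steps are unknown and vary between panels. Generically, this is enough to separate the jumps from an arbitrary stationary error.

\section{Estimation and Testing of a Common Change Point}\label{sec:est}
Suppose now that the jumps are bounded by a known $M$. Let $\widehat\psi(u)=N^{-1}\sum_{i=1}^N e^{\ii u\cdot D_i}$, and let $\|\cdot\|$ be the $L^2$ norm with respect to the standard normal law on $\R^m$. For a candidate $\nu'$ with characteristic function $g$, and for $\alpha\in(0,1)$, put
\[
Q_N(\nu')=\big\|\widehat\psi_L\,g_R-\widehat\psi_R\,g_L\big\|,\qquad
c_N=\frac{2+\sqrt{8\log(1/\alpha)}}{\sqrt N}.
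\]
The criterion $Q_N$ is convex and continuous on the compact convex set $\cL_k(M)$. We use it in four ways.
\begin{itemize}
\item The \emph{estimator} $\widehat\nu$ is any minimizer of $Q_N$ over $\cL_k(M)$.
\item The \emph{confidence set} is $\cC_k=\{\nu'\in\cL_k(M):Q_N(\nu')\leq c_N\}$.
\item The largest \emph{number of changes} per panel is estimated by $\widehat k=\inf\{j\geq0:\cC_j\neq\emptyset\}$.
\item The \emph{test} rejects $H_0$ if $\cC_1$ contains no law concentrated on a single coordinate axis.
\end{itemize}
No feature of the errors has to be estimated.

\begin{theorem}[Finite Sample Validity]\label{thm:valid}
Under Assumption~\ref{ass:errors}, for every $N$ and every $\nu_N\in\cL_k(M)$, we have $\prob(\nu_N\in\cC_k)\geq1-\alpha$. In particular, the test has level $\alpha$ under $H_0$ with jumps bounded by $M$.
\end{theorem}

Validity does not require identification, but accuracy does. Let $W_1$ be the Wasserstein distance of order one, and put
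\[
\cW(\nu,\nu')=W_1(\nu^L,\nu'^L)+W_1(\nu^R,\nu'^R),\qquad
\Delta_N=\min_{1\leq\tau\leq n}\frac1N\sum_{i=1}^N\sum_{s\neq\tau}\delta_{i,s}^2 .
\]
The hypothesis $H_0$ is equivalent to $\Delta_N=0$.

\begin{theorem}[Rates]\label{thm:rates}
Let $k\geq1$, let $\nu_0\in\cL_k(M)$ be $k$-stable, and fix $B>0$ and an integer $p\geq2$. There is a neighborhood $\cN$ of $\nu_0$ and, for every $\alpha$, there are constants $C$ and $N_0$ with the following property. Suppose that $N\geq N_0$, that $\nu_N\in\cN\cap\cL_k(M)$, and that Assumption~\ref{ass:errors} holds with
\begin{equation}\label{tight}
\prob\big(|\eta_{1,1}|+\cdots+|\eta_{1,m}|>B\big)\leq1/8 .
\end{equation}
Then, with probability at least $1-\alpha$, all of the following hold:
\begin{enumerate}[(i)]
\item $\widehat\nu\in\cC_k$, and $\cW(\nu',\nu_N)\leq C\log\log N/\log N$ for every $\nu'\in\cC_k$;
\item for every $\nu'\in\cC_k$, the mixed moments of $\nu'^L$ and $\nu'^R$ of order at most $p$ differ from those of $\nu_N^L$ and $\nu_N^R$ by at most $\rho_N=N^{-1/2+C/\log\log N}$;
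\item $\widehat k=k$;
\item $H_0$ is rejected, provided that $\Delta_N>n\rho_N$.
\end{enumerate}
\end{theorem}

Every error law satisfies~\eqref{tight} for some $B$, and the procedures do not use $B$. The sets $\cC_j$ grow as $\alpha$ decreases. Part (iv) therefore shows that, in the setting of the theorem, the power of the test at a fixed level tends to one when $\Delta_N\geq N^{-1/2+\gamma}$ for some $\gamma>0$.

The rate in (i) is slow, but knowing the error law does not improve it in general.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k\geq1$ and $\nu_0\in\cL_k(M)$, and let $\cN$ be any neighborhood of $\nu_0$. Suppose it is known that $\mu_i=0$ and that the $\eps_{i,t}$ are iid $\mathsf{N}(0,1)$. There is $c>0$ such that every sequence of estimators $\widetilde\nu$ satisfies
\[
\liminf_{N\to\infty}\ \sup\ \prob\Big(\cW(\widetilde\nu,\nu_N)\geq c\,\frac{\log\log N}{\log N}\Big)\geq\frac12,
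\]
where the supremum is over all jump vectors with $\nu_N\in\cN\cap\cL_k(M)$.
\end{theorem}

\section{Conclusions}\label{sec:concl}
Change point analysis of short panels does not need a common change time when the errors satisfy Assumption~\ref{ass:errors}. The ratio of the characteristic functions of two overlapping windows is free of the errors. For jumps with an exponential moment, it determines every single-change law that is not uniform in time once $T\geq5$, and the two window marginals of a generic law with up to $T-3$ changes. For bounded jumps, the common change point assumption becomes a hypothesis that can be tested.

\subsection{Discussion}\label{subsec:disc}
Independence of the panels enters Theorems~\ref{thm:valid} and~\ref{thm:rates} only through the concentration bound~\eqref{conc}. The identical distribution of the errors is used throughout. Errors whose law depends on the jumps are not covered, and neither are unrestricted time effects.

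The negative parts of Theorems~\ref{thm:one} and~\ref{thm:many} assert that identification fails for some pair of laws in $\cP$. Smaller error classes may identify more. For instance, integrable errors that are stationary in levels always identify the mean jumps.

For $k\geq2$ we have no explicit description of the exceptional laws. Assumption~\ref{ass:rank} is only a sufficient condition, and the constants in Theorem~\ref{thm:rates} depend on $\nu_0$. The finite sample performance of the procedures has not been studied here.

\appendix
\section{Proofs}
We write $H=f_Lg_R-f_Rg_L$, so that
\begin{equation}\label{H}
H=f_L\,(g_R-f_R)-f_R\,(g_L-f_L).
\end{equation}
For $b>0$, let $\xi_b$ be the uniform law on $\{be_1,\ldots,be_n\}$. Note that $\xi_b^L=\xi_b^R$.

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
Suppose $f\varphi=g\varphi'$ with $\varphi_L=\varphi_R$ and $\varphi'_L=\varphi'_R$. Then $\varphi_LH=\varphi'_L(g_Lg_R-g_Rg_L)=0$. Thus $H$ vanishes near the origin, and everywhere by analyticity.

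Conversely, assume~\eqref{cross}. Let $X^{(j)}$, $j\in\mathbb Z$, be iid with law $\nu'$, and set $X^{(j)}_t=0$ for $t\notin\{1,\ldots,n\}$. The process $\eta_t=\sum_jX^{(j)}_{t-j}$ is strictly stationary, so the law $P$ of $(\eta_1,\ldots,\eta_n)$ is in $\cP$. This vector equals $X^{(0)}+Z$, where $Z$ is independent of $X^{(0)}$. If $\omega$ is the characteristic function of $Z$, we therefore have $g_L\omega_L=g_R\omega_R$.

Let $P'$ have characteristic function $f\omega$. Then $\nu*P=\nu'*P'$, and
\[
g_R\,f_L\omega_L=f_R\,g_L\omega_L=g_R\,f_R\omega_R .
\]
The analytic function $g_R$ is non-zero on a dense set. Hence $f_L\omega_L=f_R\omega_R$, that is, $P'\in\cP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one} and of~\eqref{explicit}]
For $\nu,\nu'\in\cL_1$, put $a_t(v)=f(ve_t)-1$ and $b_t(v)=g(ve_t)-f(ve_t)$. At most one coordinate of a jump vector is non-zero, so
\[
f(u)=1+\sum_{t=1}^na_t(u_t),\qquad g(u)-f(u)=\sum_{t=1}^nb_t(u_t).
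\]
Fix $v$ and omit it from $a_t$ and $b_t$. By~\eqref{H}, for distinct $s,t\leq m$,
\begin{align}
H(ve_s)&=(1+a_s)b_{s+1}-(1+a_{s+1})b_s,\label{lin1}\\
H(ve_s+ve_t)-H(ve_s)-H(ve_t)&=a_sb_{t+1}+a_tb_{s+1}-a_{s+1}b_t-a_{t+1}b_s.\label{lin2}
\end{align}
The right-hand sides define a linear map of $(b_1,\ldots,b_n)\in\C^n$.

We claim that this map is injective if $m\geq3$, all $1+a_t$ are non-zero, and the $a_t$ are not all equal. For a vector in the kernel, \eqref{lin1} gives $b_t=\lambda(1+a_t)$ for some $\lambda$ and all $t$. Substituting this into~\eqref{lin2}, the quadratic terms cancel and we obtain
\[
\lambda\,(x_s+x_t)=0,\qquad\text{where } x_s=a_s-a_{s+1}.
\]
If $\lambda\neq0$, all pairwise sums of $x_1,\ldots,x_m$ vanish. As $m\geq3$, all $x_s$ vanish, a contradiction. This proves the claim. For $m=2$ the same argument works when $a_1\neq a_3$, because $x_1+x_2=a_1-a_3$.

\emph{(i) implies (ii).} Let $r>0$. The analytic functions $a_t(\cdot)$ vanish at zero and are not all identical. Hence the claim applies at some $v_0\in(0,r)$. Weak convergence implies locally uniform convergence of characteristic functions. So the smallest singular value of the linear map is bounded away from zero for $v$ in a compact interval $J\subset(0,r)$ around $v_0$ and for all laws in a neighborhood of $\nu$. It follows that $\max_t\sup_J|b_t|\leq C\sup_{[-r,r]^m}|H|$, which gives~\eqref{stable} with $I=J^m$. The positive statement for $T=4$ follows in the same way.

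\emph{(ii) implies (iii).} This was noted after Definition~\ref{def:stable}.

\emph{(iii) implies (i).} If $\nu$ and $\nu'$ are distinct and both uniform in time, then $f_L=f_R$ and $g_L=g_R$. By Proposition~\ref{prop:cross}, $\nu$ is not identified.

\emph{Failure for $T=4$.} Let $A(v)=5/(6-e^{\ii v})$, the characteristic function of a geometric law with mass $5/6$ at zero. Put $a=A-1$ and
\[
f(u)=1+a(u_1)+a(u_3),\qquad g(u)=1+2a(u_1)+\tfrac15(e^{\ii u_2}-1)+2a(u_3).
\]
These belong to distinct laws in $\cL_1$, with total change probabilities $1/3$ and $13/15$. The first is not uniform in time. Since $(e^{\ii v}-1)/5=1-1/A(v)$, we have
\[
f_L=A(u_1),\quad f_R=A(u_2),\quad g_L=2A(u_1)-\frac1{A(u_2)},\quad g_R=2A(u_2)-\frac1{A(u_1)} .
\]
Both sides of~\eqref{cross} equal $2A(u_1)A(u_2)-1$, so the first law is not identified.

\emph{Formula~\eqref{explicit}.} Put $y=2+a_s+a_t$, $y'=2+a_{s+1}+a_{t+1}$, and $\chi=\varphi(ve_s+ve_t)=\varphi(ve_{s+1}+ve_{t+1})$. Then $\psi_{s,t}=\chi(y-1)$ and $\psi_s+\psi_t=\varphi(ve_1)y$, and likewise with $y'$ for the shifted indices. The numerator is $\varphi(ve_1)\chi(y-y')$ and the denominator is $\chi(y-y')$.
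\end{proof}

The next lemma is the core of Theorem~\ref{thm:many}.

\begin{lemma}\label{lem:generic}
If $1\leq k\leq m-1$, there exist $F,G\in V$ with $F(0)=G(0)=1$ such that $\cT_{F,G}$ has rank $2d-1$.
\end{lemma}

\begin{proof}
The space $V$ is spanned by the products $\prod_{t\in S}\one\{x_t=j_t\}$ with $|S|\leq k$ and all $j_t\neq0$. As $k\leq m-1$, their number is at most $(q+1)^m-q^m$. Since $(q/(q+1))^m\geq1-m/(q+1)>1/2$, we get
\begin{equation}\label{count}
2d<|\Omega| .
\end{equation}

The range of $\cT_{F,G}$ is $FV+GV$. For $X\subset\Omega$, let $r_X$ be the maximum over $(F,G)\in V^2$ of the dimension of $\one_X(FV+GV)$. This dimension is the rank of a matrix that depends linearly on $(F,G)$. So the maximum is attained outside the zero set of a non-zero polynomial. There are finitely many sets $X$, and $V$ contains the constants. We can therefore fix $(F,G)$ that attains all these maxima and such that $F$ and $G$ have no zeros. Put $U=FV+GV$.

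Let $(F',G')$ be in the kernel of $\cT_{F,G}$ and put $h=F'/F$, so that $(F',G')=(hF,hG)$. We show that $h$ is constant.

\emph{Step 1: $hU\subset U$.} Let $A,B\in V$ and put $y=\cT_{A,B}(F',G')=h\,(AG-BF)$. Choose $z_1,\ldots,z_{r_\Omega}\in V^2$ that $\cT_{F,G}$ maps to a basis of $U$. For $s\neq0$, the range of
\[
\cT_{F+sA,\,G+sB}=\cT_{F,G}+s\,\cT_{A,B}
\]
contains $y$ and the vectors $\cT_{F,G}z_j+s\cT_{A,B}z_j$. If $y\notin U$, these $r_\Omega+1$ vectors are independent for small $s$. This contradicts the maximality of $r_\Omega$. Hence $y\in U$. The functions $AG-BF$ exhaust $U$, so $hU\subset U$.

\emph{Step 2: splitting sets.} Call $X\subset\Omega$ \emph{splitting} if $\one_XU\subset U$. The splitting sets are closed under complements and intersections, so they are the unions of the blocks of a partition of $\Omega$. Each level set of $h$ is splitting, by Step~1 and because its indicator is a polynomial in $h$.

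We always have $U\subset\one_XU\oplus\one_{\Omega\setminus X}U$, with equality exactly when $X$ is splitting. Hence
\begin{equation}\label{split}
X\text{ is splitting}\quad\Longleftrightarrow\quad r_X+r_{\Omega\setminus X}=r_\Omega .
\end{equation}
Let $\Gamma$ be the group acting on $\Omega$ that is generated by the permutations of the coordinates and the permutations of the symbols within any single coordinate. It preserves $V$, and therefore it preserves the maxima $r_X$. By~\eqref{split}, the partition is $\Gamma$-invariant.

\emph{Step 3: there is only one block.} Suppose all blocks are singletons. Since $F\in U$ has no zeros, this gives $U=\C^\Omega$, contradicting $\dim U\leq2d$ and~\eqref{count}. So some block contains points $x,y$ with $x_t\neq y_t$ for some $t$.

In coordinate $t$, exchange $y_t$ with a symbol other than $x_t$ and $y_t$. This element of $\Gamma$ fixes $x$ and sends $y$ to a point $y'$ that differs from $y$ in exactly one coordinate. By invariance, $y$ and $y'$ lie in the same block. The group $\Gamma$ is transitive on the pairs of points that differ in exactly one coordinate. Thus every such pair lies in one block, and $\Omega$ is the only block.

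It follows that $h$ is constant, so $\cT_{F,G}$ has rank $2d-1$. Dividing $F$ and $G$ by their values at $0$ does not change the range.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{(a) Stability.} Let $\nu_0$ satisfy Assumption~\ref{ass:rank} and let $r>0$. Some minor of order $2d-1$ is a real analytic function of $(w_{t,j})_{j\geq1}\in\R^{mq}$ that is not identically zero. So it is non-zero at a grid $w^0\in(0,r)^{mq}$. At this grid, the kernel is spanned by $(F,G)=(f_L\circ w^0,f_R\circ w^0)$, where $F(0)=1$. The map is therefore injective on the subspace $\{F'(0)=0\}$ of $V^2$.

By continuity, there is $C$ such that, for all grids $w$ near $w^0$ and all $\nu$ near $\nu_0$,
\[
\max_\Omega\big(|F'|+|G'|\big)\leq C\max_\Omega\big|\cT_{f_L\circ w,\,f_R\circ w}(F',G')\big|\qquad\text{whenever }F'(0)=0 .
\]
Take $F'=(g_L-f_L)\circ w$ and $G'=(g_R-f_R)\circ w$. By~\eqref{H}, the function on the right is $H\circ w$. Evaluate the left side at $x=(1,\ldots,1)$, and let $(w_{1,1},\ldots,w_{m,1})$ range over a small cube $I\subset(0,r)^m$. This gives~\eqref{stable}.

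\emph{(a) Openness and density.} For a fixed grid, the minors are weakly continuous in $\nu$. So Assumption~\ref{ass:rank} defines an open set.

To construct $\nu_*$, fix a grid whose entries $w_{t,j}$, $j\geq1$, are all distinct and non-zero. Let $S$ consist of these entries and $0$. Take $F,G$ from Lemma~\ref{lem:generic}. For $u\in S^n$, define $x',x''\in\Omega$ as follows: $x'_t=j$ if $u_t=w_{t,j}$, and $x''_t=j$ if $u_{t+1}=w_{t,j}$, with the value $0$ when there is no such $j$. Put
\[
\Phi(u)=F(x')+G(x'')-1 .
\]
This is a sum of functions of at most $k$ coordinates of $u$. Since the grid entries are distinct, $\Phi_L\circ w=F$ and $\Phi_R\circ w=G$.

Exponentials with distinct frequencies are linearly independent on $[-M,M]$. Hence the functions $v\mapsto e^{\ii vz}$, $|z|\leq M$, span $\C^S$. Taking tensor products, we can write
\[
\Phi(u)=\sum_{l=1}^{l_0}c_l\,e^{\ii u\cdot z_l},\qquad u\in S^n,
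\]
with $c_l\in\C$ and with points $z_l\in[-M,M]^n$ that have at most $k$ non-zero entries.

Choose a non-zero minor of $\cT_{F,G}$ of order $2d-1$. As a function of the coefficients $(c_l)$, it is a non-zero homogeneous polynomial. It is thus non-zero at some vector with positive entries, which by homogeneity can be taken to sum to one. Let $\nu_*$ put these weights on the points $z_l$. For any $\nu\in\cL_k$, the same minor for $(1-\theta)\nu+\theta\nu_*$ is a polynomial in $\theta$ that is non-zero at $\theta=1$. It has finitely many roots, and density follows by letting $\theta\to0$.

\emph{(b)} If $k\geq n$, then $\nu'=\nu*\xi_1$ belongs to $\cL_k$ and satisfies~\eqref{cross}, so no law is identified. Let $k=n-1$. Take $0<b<M/2$, $\gamma>0$ and $\nu_0\in\cL_k(M-2b)$. Let $\zeta$ be the restriction of $\nu_0*\xi_b$ to the vectors without a zero entry. Let $\zeta_1$, $\zeta_n$ and $\zeta_{1n}$ be the images of $\zeta$ when the first, the last, or both of these coordinates are set to zero. With $c=1+\gamma\zeta(\R^n)$ and $\theta=\gamma/(1+\gamma)$, define
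\[
\nu=\frac{\nu_0+\gamma\zeta_{1n}}{c},\qquad
\nu'=(1-\theta)\nu+\theta\,\nu*\xi_b-\frac{\theta}{c}\,(\zeta-\zeta_1-\zeta_n+\zeta_{1n}).
\]
The measure $\zeta_{1n}*\xi_b$ charges only vectors with a zero entry. So the restriction of $\nu*\xi_b$ to the vectors without one is $\zeta/c$. Using $(1-\theta)\gamma=\theta$, we can rewrite
\[
\nu'=\frac{1-\theta}{c}\,\nu_0+\theta\Big(\nu*\xi_b-\frac{\zeta}{c}\Big)+\frac{\theta}{c}\,(\zeta_1+\zeta_n).
\]
Each term is non-negative and charges only vectors in $[-M,M]^n$ with a zero entry. The total mass is one by the first expression. Hence $\nu,\nu'\in\cL_k(M)$.

The signed measure $\zeta-\zeta_1-\zeta_n+\zeta_{1n}$ has vanishing left and right marginals. Therefore $g_L=hf_L$ and $g_R=hf_R$ with the same function $h(u)=1-\theta+\theta\int e^{\ii u\cdot x}\ud\xi_b^L(x)$, and~\eqref{cross} holds. Yet the mean of every coordinate under $\nu'$ exceeds that under $\nu$ by $\theta b/n$. By Proposition~\ref{prop:cross}, the marginals of $\nu$ are not identified.

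Finally, $\nu\to\nu_0$ as $\gamma\to0$. The union over $b$ of the sets $\cL_k(M-2b)$ is dense in $\cL_k(M)$, and the bounded laws are dense in $\cL_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
From now on, $f$ is the characteristic function of $\nu_N$. Then $\E\widehat\psi=f\varphi$. Put
\[
Z_N=\|\widehat\psi_L-f_L\varphi_L\|+\|\widehat\psi_R-f_R\varphi_R\| .
\]
By independence, the variance of $\widehat\psi(u)$ is at most $1/N$, so $\E Z_N\leq2/\sqrt N$. Replacing one panel changes $Z_N$ by at most $4/N$. The bounded differences inequality \citep{McDiarmid1989} gives $\prob(Z_N>\E Z_N+x)\leq e^{-Nx^2/8}$ for $x>0$. Thus
\begin{equation}\label{conc}
\prob(Z_N\leq c_N)\geq1-\alpha .
\end{equation}
Since $|g|\leq1$ and $\varphi_L=\varphi_R$, every candidate $\nu'$ satisfies
\begin{equation}\label{basic}
\big|Q_N(\nu')-\|\varphi_LH\|\big|\leq Z_N .
\end{equation}
For $\nu'=\nu_N$ we have $H=0$, so $Q_N(\nu_N)\leq Z_N$. Under $H_0$, the law $\nu_N$ is concentrated on one axis, which gives the level of the test.
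\end{proof}

\begin{lemma}\label{lem:cont}
Let $I\subset\R^m$ be a non-degenerate compact cube and let $M>0$. There is $C$ such that the following holds for every signed measure $\sigma$ on $[-M,M]^m$ of total variation at most $2$, with Fourier transform $\widehat\sigma$. For all integers $K\geq1$, all $R\geq1$ and all multi-indices $\beta$ with $|\beta|<K$,
\[
\sup_{[-R,R]^m}|\widehat\sigma|\leq(CR)^K\epsilon,\qquad
\Big|\int x^\beta\ud\sigma\Big|\leq\beta!\,C^K\epsilon,\qquad\text{where }\epsilon=\|\widehat\sigma\|_{L^2(I)}+K^{-K}.
\]
\end{lemma}

\begin{proof}
The constant $C$ may grow from line to line. Let $\pi$ be the Taylor polynomial of $\widehat\sigma$ at zero of total degree less than $K$. For real $u$,
\begin{equation}\label{taylor}
|\widehat\sigma(u)-\pi(u)|\leq\frac{2(mM|u|_\infty)^K}{K!}\leq\Big(\frac{C|u|_\infty}{K}\Big)^K .
\end{equation}
Hence $\|\pi\|_{L^2(I)}\leq C^K\epsilon$. Expand $\pi$ in the orthonormal tensor Legendre polynomials of $I$. There are at most $K^m$ terms, each of total degree less than $K$. By Laplace's integral formula, the Legendre polynomial of degree $j$ on $[-1,1]$ is at most $(2|z|+1)^j$ in modulus for all $z\in\C$. It follows that $|\pi(z)|\leq(CR)^K\epsilon$ for $z\in\C^m$ with $|z|_\infty\leq R$. Together with~\eqref{taylor}, this gives the first bound. The second follows from Cauchy's estimate with $R=1$, since $|\int x^\beta\ud\sigma|=|\partial^\beta\pi(0)|$.
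\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Put $r=1/(4B)$, and take $\cN$ and $I$ from Definition~\ref{def:stable}. By~\eqref{tight}, we have $|1-\varphi_L|\leq rB+2/8=1/2$ on $[-r,r]^m$. We work on the event $\{Z_N\leq c_N\}$. On it, $Q_N(\widehat\nu)\leq Q_N(\nu_N)\leq c_N$, so $\widehat\nu\in\cC_k$.

Let $K$ be the smallest positive integer with $K^K\geq\sqrt N$. Then
\[
K^{-K}\leq N^{-1/2}\leq eK\cdot K^{-K}\qquad\text{and}\qquad K\sim\frac{\log N}{2\log\log N}.
\]
Consider any $\nu'\in\cL_k(2M)$ with $Q_N(\nu')\leq c_N$. The larger bound $2M$ will be needed in (iii). By~\eqref{basic}, $\|\varphi_LH\|\leq2c_N$, and so $\|H\|_{L^2([-r,r]^m)}\leq CN^{-1/2}$.

The function $H$ is the Fourier transform of $\nu_N^L*\nu'^R-\nu_N^R*\nu'^L$, a signed measure on $[-3M,3M]^m$. Lemma~\ref{lem:cont} gives $\sup_{[-r,r]^m}|H|\leq(C/K)^K$. Let $\sigma$ be either $\nu'^L-\nu_N^L$ or $\nu'^R-\nu_N^R$. By~\eqref{stable}, $\sup_I|\widehat\sigma|\leq(C/K)^K$. A second use of Lemma~\ref{lem:cont} gives
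\begin{equation}\label{final}
\sup_{[-R,R]^m}|\widehat\sigma|\leq\Big(\frac{C_1R}{K}\Big)^K\quad(R\geq1),\qquad
\Big|\int x^\beta\ud\sigma\Big|\leq\beta!\,C_1^KN^{-1/2}\quad(|\beta|<K).
\end{equation}

\emph{(i)} Let $\ell$ be $1$-Lipschitz with $\ell(0)=0$. Multiply it by a fixed smooth cutoff that equals one on $[-2M,2M]^m$. This leaves $\int\ell\ud\sigma$ unchanged, and the Lipschitz constant and $L^1$ norm of $\ell$ are now at most $C$.

Let $\kappa$ be the probability density proportional to $\prod_{t\leq m}(\sin(x_t/4)/x_t)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]^m$. Let $\ell_R$ be the convolution of $\ell$ with $R^m\kappa(R\,\cdot)$. Then $\sup|\ell-\ell_R|\leq C/R$. Fourier inversion applied to $\ell_R$ gives
\[
\Big|\int\ell\ud\sigma\Big|\leq\frac CR+CR^m\sup_{[-R,R]^m}|\widehat\sigma| .
\]
Take $R=K/(2C_1)$, which is at least one for large $N$. By~\eqref{final}, the right side is at most $C/K+CK^m2^{-K}\leq C'/K$. The Kantorovich--Rubinstein formula gives (i).

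\emph{(ii)} For large $N$ we have $K>p$ and $p!\,C_1^K\leq N^{C/\log\log N}$. So (ii) follows from~\eqref{final}.

\emph{(iii)} The set $\cC_k$ is non-empty and the sets $\cC_j$ are nested. It suffices to show that $\cC_{k-1}$ is empty. Suppose $\nu'\in\cC_{k-1}$. Then $\nu'*\xi_M\in\cL_k(2M)$. Since $\xi_M^L=\xi_M^R$, we also have $Q_N(\nu'*\xi_M)\leq Q_N(\nu')\leq c_N$. So~\eqref{final} applies to both laws, and the means of their first coordinates differ by at most $2\rho_N$. These means differ by exactly $M/n$, a contradiction for large $N$.

\emph{(iv)} If $H_0$ is not rejected, some $\nu'\in\cC_1\subset\cC_k$ is concentrated on an axis $\tau$. Then $\int x_s^2\ud\nu'=0$ for $s\neq\tau$. Part (ii) gives $\int x_s^2\ud\nu_N\leq\rho_N$ for these $s$, and so $\Delta_N\leq n\rho_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=\lceil3\log N/\log\log N\rceil$, and let $J$ be binomial with parameters $K$ and $1/2$. Let $\lambda_0$ and $\lambda_1$ be the laws of $(MJ/K)e_1$ given that $J$ is even and odd, respectively. Put $\nu^{(j)}=(1-\theta)\nu_0+\theta\lambda_j$ for $j=0,1$. Under hypothesis $j$, draw $\delta_1,\ldots,\delta_N$ independently from $\nu^{(j)}$.

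On $\cL_k(M)$, the distance $W_1$ metrizes weak convergence, and empirical laws converge in probability in $W_1$, uniformly in the sampled law. So we can fix $\theta>0$ such that $\nu_N\in\cN$ with probability tending to one under both hypotheses. The first marginal of $\nu_N$ is within $\mathcal O_{\prob}(N^{-1/2})$ of that of $\nu^{(j)}$ in $W_1$. The first marginals of $\nu^{(0)}$ and $\nu^{(1)}$ are at least $\theta M/K$ apart. To see this, integrate the distance to the nearest even multiple of $M/K$.

A jump $xe_1$ moves the mean of a panel by $x\sqrt n$ in a fixed direction of $\R^T$. Let $\phi$ be the standard normal density and put $h=M\sqrt n/K$. The total variation distance between the two laws of one panel is at most
\[
2^{-K}\Big\|\sum_{l=0}^K(-1)^l\binom Kl\phi(\cdot-lh)\Big\|_{L^1}\leq h^K\|\phi^{(K)}\|_{L^1}\leq h^K\sqrt{K!}\leq\Big(\frac{M^2n}{K}\Big)^{K/2}=N^{-3/2+o(1)} .
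\]
Here $\|\phi^{(K)}\|_{L^1}\leq\sqrt{K!}$ follows from the Cauchy--Schwarz inequality for the $K$th Hermite polynomial. The total variation distance between the two laws of all $N$ panels therefore tends to zero.

Suppose that, for some $\gamma>0$ and along a subsequence, an estimator had $\cW(\widetilde\nu,\nu_N)<\theta M/(3K)$ with probability at least $1/2+\gamma$ for all admissible jump vectors. Select the $j$ for which the first marginal of $\nu^{(j)}$ is closer to that of $\widetilde\nu$. This rule would be correct with probability at least $1/2+\gamma-o(1)$ under both hypotheses, which is impossible. The theorem follows with $c=\theta M/10$.
\end{proof}

\end{document}
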